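# Multi-hop Greedy Gossip Blocks Its Own Routes on Rings, Lines, and Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Üstebay, Oreshkin, Coates, and Rabbat proposed multi-hop greedy gossip with eavesdropping to accelerate averaging in networks of low degree. A request is forwarded for up to $h$ hops, as long as each hop reaches a value more different from that of the source. We show that on the ring and the line no hop budget improves the order of the averaging time. At any fixed accuracy $\epsilon\le 1/2$, the worst-case time is $\Theta(n^3)$ iterations, uniformly in $h$ and even for $h=\infty$. We extend the result to every network obtained from a connected bounded-degree graph by replacing its edges with relay chains of length at least $(\log n)^C$, for a sufficiently large constant $C$. There too, the worst-case time at fixed accuracy is within a constant factor of that of randomized gossip. The cause is that updates obstruct later requests. On the ring and the line we prove that, from every initial condition, route lengths have a stretched-exponential tail after $O(n)$ iterations.

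## I. Introduction and Background

In the average consensus problem, each of $n$ nodes holds a number and all nodes must learn the mean. Randomized gossip [2] repeatedly wakes a random node, which averages with a random neighbor. Greedy gossip with eavesdropping (GGE) [1] uses instead the neighbor whose value differs most. A node with few neighbors has little to choose from, so Section V of [1] introduces *multi-hop GGE* for low-degree topologies. The chosen neighbor passes the request on if it knows of a still more different value, and the next node does the same. Simulations in [1] show clear gains with two and three hops.

It is natural to expect much more from a large hop budget $h$. On a ring, averaging with the most different node within $h$ hops reduces the number of iterations from order $n^3$ to order $n^3/h^2$. On a line carrying a linearly varying field, the first request of multi-hop GGE does travel until it exhausts its budget or reaches an end.

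We prove that this gain does not last. On rings and lines, multi-hop GGE needs order $n^3$ iterations at fixed accuracy, whatever $h$ is. On bounded-degree networks made of sufficiently long relay chains, where polylogarithmic length is enough, it likewise gains only a constant factor over randomized gossip. This class includes two-dimensional networks, but not the ordinary grid.

The mechanism is simple to describe. A long update typically leaves a spike at its source, and the spike stops later requests. The difficulty is that those requests then average with the spike and may erase it. The longer the routes are, the faster such repairs arrive. We show that keeping a long route available requires many numerical coincidences between independently chosen sources, whatever the current values are.

### A. Background and Related Work

Boyd et al. [2] characterize randomized gossip by the second eigenvalue of its expected update matrix. Dimakis, Sarwate, and Wainwright [3] show that on the ring it needs $\Theta(n^3\log\epsilon^{-1})$ transmissions, while geographic gossip needs $O(n^2\log\epsilon^{-1})$. The analysis of one-hop GGE in [1] bounds its worst one-step contraction. The multi-hop extension is studied there by simulation. Later work carries greedy neighbor selection over to decentralized optimization [4], [5]. We know of no earlier analysis of the route lengths of multi-hop GGE.

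The closest lower bounds concern updates between adjacent nodes. Olshevsky and Tsitsiklis [6] prove that differentiable, memoryless nearest-neighbor rules need $\Omega(n^2\log\epsilon^{-1})$ synchronous rounds on a line. Feuilloley, Hirvonen, and Suomela [7] prove a quadratic lower bound for balancing along matchings of a path, using the fact that monotone profiles stay monotone. Neither argument applies here, since multi-hop GGE is discontinuous, has unbounded range when $h=\infty$, and destroys monotonicity.

We use two standard tools: a Cauchy–Schwarz energy estimate and the first-moment bound for increasing subsequences (see [8]).

### B. Paper Organization

Section II defines the algorithm. Section III states the main results and derives them from a local blocking theorem. Section IV proves that theorem, and Section V concludes.

## II. Multi-hop Greedy Gossip with Eavesdropping

Let $G$ be a connected graph with $n$ nodes, and let $\mathcal N_u$ be the set of neighbors of $u$. Write $x(k)$ for the vector of values after $k$ iterations and $\bar x$ for the average consensus vector. Fix a hop budget $h\in\{1,2,\dots,\infty\}$.

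At iteration $k$ a *source* $s_k$ is drawn uniformly at random. Let $c$ be its value. A request starts at $v_0=s_k$. When it is at $v_i$ with $i<h$, that node finds a neighbor $u$ maximizing $|x_u-c|$, with ties broken at random. If $|x_u-c|>|x_{v_i}-c|$, the request moves to $v_{i+1}=u$. Otherwise, or when $i=h$, it stops.

The path followed is the *route*. Its number of edges is $L_k$, and its last node is the *target* $t_k$. The source and target replace their values by their average, and we say that the iteration *touches* these two nodes. This is the rule of [1, Section V], and $h=1$ gives ordinary GGE.

The averaging time is
$$
T_h(\epsilon)=\sup_{x(0)\ne\bar x}\ \inf\Big\{k:\ \Pr\big(\|x(k)-\bar x\|\ge\epsilon\|x(0)-\bar x\|\big)\le\epsilon\Big\}.
$$
Let $\overline W$ be the expected update matrix of randomized gossip with uniform neighbor selection. Its spectral gap is
$$
\gamma=1-\lambda_2(\overline W)=\min_{\psi\perp\mathbf 1,\ \|\psi\|=1}\ \frac1{2n}\sum_s\frac1{|\mathcal N_s|}\sum_{t\in\mathcal N_s}(\psi_s-\psi_t)^2. \tag{1}
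$$
Each iteration satisfies
$$
\|x(k)-\bar x\|^2=\|x(k-1)-\bar x\|^2-\tfrac12\big(x_{s_k}(k-1)-x_{t_k}(k-1)\big)^2. \tag{2}
$$
The target differs from the source at least as much as any neighbor does. As in [1], the mean squared error therefore contracts by a factor $1-\gamma$ or better at each step, and Markov's inequality gives
$$
T_h(\epsilon)\le\lceil 3\gamma^{-1}\log\epsilon^{-1}\rceil. \tag{3}
$$
The same upper bound holds for randomized gossip.

A directed path is *$c$-open* in a state $x$ if $|x_u-c|$ strictly increases along it. It is *open* if it is $c$-open for some real $c$. Every route is open when it is traversed, and an open path cannot contain two equal values. An *$\ell$-chain* is a directed simple path of $\ell$ nodes, each of degree two in $G$. There are at most $2n$ such chains for each $\ell$.

Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $n$, $h$, $\epsilon$, or $x(0)$.

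## III. Convergence Analysis

### A. Convergence Rate: Rings and Lines

**Theorem 1.** *There are absolute constants $a,\kappa,C>0$ such that the following hold on the ring and on the line with $n\ge C$ nodes, for every $h$.*

*(i) For every $x(0)$, every $j\ge1$, and every $k\ge Cn/\sqrt j$,*
$$\Pr(L_k\ge j)\le Ce^{-j^a}.$$

*(ii) For $0<\epsilon\le1/2$,*
$$\kappa n^3\le T_h(\epsilon)\le Cn^3\log\epsilon^{-1}.$$

**Remark 1.** On the line, the lower bound holds for the linear field $x_u(0)=u$. Each iteration costs at least one transmission, so at fixed accuracy on the ring, multi-hop GGE costs $\Omega(n)$ times as much as geographic gossip.

**Remark 2.** The forwarding rule is responsible for the loss. Choosing the most different node within $h\le n/2$ hops is one-hop GGE on the $h$th power of the ring. That graph has $\gamma=\Theta(h^2/n^3)$, so (3) gives $O(n^3h^{-2}\log\epsilon^{-1})$ iterations.

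### B. Convergence Rate: Relay Networks

A *$(D,b)$-relay network* is obtained from a connected simple graph of maximum degree at most $D$ by replacing every edge with a path of at least $b$ edges. The paths may have different lengths.

**Theorem 2.** *For every $D\ge2$ there are $\kappa,C>0$ with the following property. Let $G$ be a $(D,b)$-relay network with $n\ge C$ nodes and $b\ge(\log n)^C$. Then, for every $h$ and $0<\epsilon\le1/2$,*
$$\kappa\gamma^{-1}\le T_h(\epsilon)\le\lceil3\gamma^{-1}\log\epsilon^{-1}\rceil.$$

**Remark 3.** Subdivide each edge of a large $K\times K$ grid into $b=\lceil(\log K)^{C+1}\rceil$ edges, so that $n=\Theta(K^2b)$. Using the horizontal coordinate in (1) gives $\gamma=O(1/(n^2b))$. Multi-hop GGE therefore needs $\Omega(n^2b)$ iterations. Averaging with a uniformly random partner along a shortest path, the scheme behind [3], uses $O(n^{3/2}b^{1/2}\log\epsilon^{-1})$ transmissions.

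### C. From Blocked Chains to Short Routes

Both theorems rest on the next result. It says that a long chain is very unlikely to be open unless a still longer route has recently been used nearby.

**Theorem 3.** *For every $B\ge2$ there are $\theta\in(0,1/10]$ and $\ell_0$ with the following property. Let $G$ have maximum degree at most $B$, let $I$ be an $\ell$-chain with $\ell\ge\ell_0$, and let $J$ be the set of nodes within distance $15\ell$ of $I$. Suppose that $|J|\le B\ell$, and that $J$ induces either a cycle or a tree with at most $B$ leaves.*

*Call an iteration local if its source is in $J$. Condition on the times of the local iterations, and fix $m=\lfloor\ell^\theta\rfloor$ consecutive ones. For every $h$ and $x(0)$, the probability that both of the following hold is at most $e^{-\sqrt m}$.*

*(O) The chain $I$ is open just after the last of these iterations.*

*(S) From the first to the last of them, every iteration that touches $J$, local or not, has route length at most $5\ell$.*

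The proof is in Section IV. The hypotheses hold on rings and lines with $B=31$. They hold in relay networks with $B=31D$ when $\ell\le b/50$. Indeed, the nodes within $20\ell$ of $I$ then form a set of diameter less than $b$, which contains no cycle and at most one branching node. Put $\alpha=\theta/3$, so that $e^{-\sqrt m}\le e^{-\ell^\alpha}$ for large $\ell$.

We will also use a geometric fact, valid on rings and lines, and in relay networks when $2\ell<b$.

**(F)** A route of length at least $2\ell+2$ contains an $\ell$-chain within distance $2\ell+2$ of either chosen endpoint.

This holds because, of the $2\ell+1$ interior nodes nearest that endpoint, at most one has degree other than two.

Let $p_\ell(k)$ be the maximum, over $\ell$-chains, of the probability that the chain is open in at least one of $x(k),\dots,x(k+n)$. It is zero if there are no $\ell$-chains. Call $x(0)$ *paired* if it is constant on each edge of some maximal matching.

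**Lemma 1.** *Let $G$ be a ring, a line, or a relay network. Let $\ell$ exceed a sufficiently large constant, with $\ell\le b/50$ in the relay case. Put $\Delta=\lceil n/\sqrt\ell\rceil$ and $k'=\max(k-\Delta,0)$. If $k\ge\Delta$, or if $x(0)$ is paired, then*
$$
p_\ell(k)\le C\ell\big(e^{-\ell^\alpha}+p_{2\ell}(k')+p_{2\ell}(k)\big).
$$

*Proof.* Fix an $\ell$-chain $I$. At most $C\ell$ chains of $2\ell$ nodes lie within $20\ell$ of $I$. Except with probability $C\ell(p_{2\ell}(k')+p_{2\ell}(k))$, none is open in any of $x(k'),\dots,x(k+n)$. By (F), every iteration in $(k',k+n]$ that touches $J$ then has route length at most $5\ell$. In particular, only local iterations touch $I$ in this period.

Suppose that $I$ is open at a time $k''\in[k,k+n]$. We check that at least $m$ local iterations lie in $(k',k'']$.

If $k\ge\Delta$, the number in $(k',k]$ is binomial with mean at least $\sqrt\ell\ge2m$. It is at least $m$ except with probability $e^{-\sqrt\ell/8}$.

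Otherwise $k'=0$ and $x(0)$ is paired. A maximal matching contains one of every three consecutive edges of $I$. Thus $I$ initially contains more than $2m$ disjoint pairs of equal values, and each pair must be touched before $I$ can be open.

In both cases (O) and (S) hold for the last $m$ local iterations up to time $k''$. The expected number of local iterations in $(k',k+n]$ is at most $2|J|$. Theorem 3 and a union bound finish the proof. ∎

We apply Lemma 1 at the scales $\ell,2\ell,4\ell,\dots$. The resulting sums are bounded by
$$
\sum_{i\ge0}(C2^i\ell)^{i+1}\exp\big(-\tfrac12(2^i\ell)^\alpha\big)\le C'\exp(-\ell^\alpha/4), \tag{4}
$$
because the logarithm of each prefactor is $O(\log^2(2^i\ell))$.

### D. From Short Routes to Slow Averaging

**Lemma 2.** *Let $\phi=x(0)-\bar x\ne0$. For every $T$,*
$$
\Pr\big(\|x(T)-\bar x\|<\tfrac12\|\phi\|\big)\le\frac{2}{\|\phi\|^2}\sum_{k=1}^T\mathbb E(\phi_{s_k}-\phi_{t_k})^2.
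$$

*Proof.* We have
$$\langle\phi,x(k-1)-x(k)\rangle=\tfrac12(\phi_{s_k}-\phi_{t_k})\big(x_{s_k}(k-1)-x_{t_k}(k-1)\big).$$
Summing and using Cauchy–Schwarz with (2) gives
$$
\langle\phi,x(0)-x(T)\rangle^2\le\tfrac12\|\phi\|^2\sum_{k=1}^T(\phi_{s_k}-\phi_{t_k})^2.
$$
On the event in question the left side exceeds $\|\phi\|^4/4$. Apply Markov's inequality. ∎

*Proof of Theorem 1.* Let $P_\ell$ be the supremum of $p_\ell(k)$ over $k\ge8n/\sqrt\ell$. For $\ell\le n$ we have
$$8n/\sqrt\ell-\lceil n/\sqrt\ell\rceil\ge8n/\sqrt{2\ell}.$$
Lemma 1 therefore gives $P_\ell\le C\ell(e^{-\ell^\alpha}+P_{2\ell})$ for large $\ell$. Since $P_\ell=0$ for $\ell>n$, (4) gives $P_\ell\le Ce^{-\ell^\alpha/4}$.

The source $s_k$ is independent of $x(k-1)$. By (F),
$$
\Pr(L_k\ge2\ell+2\mid s_k)\le C\ell P_\ell \tag{5}
$$
whenever $k-1\ge8n/\sqrt\ell$. This proves (i) with $a=\alpha/2$.

It follows that
$$
\sum_{k=1}^T\mathbb EL_k^2\le\sum_{j=1}^n2j\Big(\frac{Cn}{\sqrt j}+CTe^{-j^a}\Big)\le C(n^{5/2}+T).
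$$
Let $x_u(0)$ be the distance from $u$ to a fixed node, chosen to be an end node on the line. Then $\|\phi\|^2\ge\kappa n^3$ and $|\phi_{s_k}-\phi_{t_k}|\le L_k$. For large $n$, and $T$ at most a small constant times $n^3$, Lemma 2 shows that the relative error is at least $1/2$ with probability at least $3/4$. This is the lower bound in (ii). The upper bound is (3), since $\gamma=\Theta(n^{-3})$. ∎

*Proof of Theorem 2.* Assume that $b\ge(\log n)^{4/\alpha}$ and that $n$ is large. Write $\mathcal E(f)=\sum_{\{u,v\}}(f_u-f_v)^2$, with the sum over edges.

We first choose the initial state. Let $\psi$ attain the minimum in (1), so that $\mathcal E(\psi)\le Dn\gamma$. Two entries of $\psi$ differ by at least $n^{-1/2}$. Hence $\mathcal E(\psi)\ge n^{-2}$ and $\gamma^{-1}\le Dn^3\le n^4$. Testing (1) with one period of a sine wave on a relay chain gives $n\gamma\le C/b^2$.

Obtain $x(0)=\phi$ by averaging $\psi$ over the edges of a maximal matching. Then $\|\psi-\phi\|^2\le\mathcal E(\psi)/2$. Since $\mathcal E(f)\le2D\|f\|^2$ for all $f$,
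$$
\|\phi\|^2\ge\tfrac12,\qquad\mathcal E(\phi)\le Cn\gamma. \tag{6}
$$

Now let $P_\ell=\max_{0\le k\le n^4}p_\ell(k)$. Suppose first that $b/100<\ell\le b/50$, and consider the first time at which some $\ell$-chain $I$ is open. By (F), all routes so far have had length at most $5\ell$. Since $x(0)$ is paired, at least $m$ iterations local to $I$ have occurred. Thus (O) and (S) hold for the last $m$ of them. A union bound over chains and times gives
$$P_\ell\le4n^5e^{-\ell^\alpha}\le e^{-\ell^\alpha/2}.$$
Lemma 1 and (4) then give $P_\ell\le Ce^{-\ell^\alpha/4}$ for all $\ell\le b/50$. As in (5), with $a=\alpha/2$,
$$
\Pr(L_k\ge j\mid s_k)\le Ce^{-j^a}\qquad(k\le n^4,\ j\le b/50).
$$
In particular, $\Pr(L_k>b/50)\le n^{-2}$.

If $L_k=j$, then $(\phi_{s_k}-\phi_{t_k})^2$ is at most $j$ times the part of $\mathcal E(\phi)$ carried by edges within distance $j$ of $s_k$. For $j\le b/50$, each edge lies within that distance of at most $Cj$ nodes. Therefore
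$$
\mathbb E(\phi_{s_k}-\phi_{t_k})^2\le\frac Cn\sum_{j\ge1}j^2e^{-j^a}\,\mathcal E(\phi)+n^{-2}\cdot n\,\mathcal E(\phi)\le C\gamma.
$$
Lemma 2 and (6) show that the relative error is at least $1/2$ with probability at least $3/4$ for all $T\le\kappa/\gamma$. The upper bound is (3). ∎

## IV. Proof of the Blocking Theorem

We now prove Theorem 3. A constant fraction of the sources damage the chain, so an open chain needs order $m$ repairs. Each repair confines a pair of sources to a small set, and so many coincidences are improbable. We argue for a fixed $c$ and remove this restriction in Section IV-E.

Constants may depend on $B$, and $\ell$ is sufficiently large. Set
$$
\beta=\frac1{44B},\qquad H=\lceil100/\beta\rceil,\qquad\theta=\frac1{2H+10},\qquad M=\lceil m^{2/3}\rceil.
$$
Relabel the chosen local iterations $1,\dots,m$. Condition also on the history before iteration 1, and let $x$ be the state just before it. The sources $s_1,\dots,s_m$ are independent and uniform on $J$, and each is independent of everything preceding it.

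Number the nodes of $I$ as $1,\dots,\ell$, from left to right. Put $y_u=x_u-c$ and $r_u=|y_u|$. These quantities always refer to the fixed state $x$.

### A. Fragile Nodes

The *window* of $v$ is $W(v)=\{v-3,\dots,v+3\}$. Suppose that it lies in $I$ and is $c$-open in $x$. Call $v$ *plain* if $y$ is positive throughout $W(v)$ or negative throughout it. Call $v$ *fragile* if no $\sigma\in\{-1,1\}$ satisfies
$$
|y_{v-\sigma}-y_v|\le|y_{v+\sigma}-y_v|<|y_{v+2\sigma}-y_v|<|y_{v+3\sigma}-y_v|<U, \tag{7}
$$
where $U=2|y_{v+\sigma}-y_v|$ if $v$ is plain, and $U=2(r_v+r_{v+1})$ otherwise.

**Lemma 3.** *(a) Any 21 consecutive nodes of $I$ that are $c$-open in $x$ contain the window of a fragile node.*

*(b) Let a fragile node $v$ be the source of an iteration in a state that agrees with $x$ on $W(v)$. Suppose that $W(v)$ is still $c$-open afterwards. Then the target is outside $W(v)$ and $v$ is plain. Moreover, the new value $z$ of $v$ lies on the opposite side of $c$ from $x_v$, with $r_{v-1}<|z-c|<r_{v+1}$.*

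We call the outcome in (b) a *reflection*.

*Proof.* (b) The target is outside $W(v)$, since otherwise two values in the window become equal. The route thus passes through $v+\sigma,v+2\sigma,v+3\sigma$ for some $\sigma$. This gives the first three inequalities of (7), and also $|y_{v+3\sigma}-y_v|\le2|z-x_v|$.

Openness gives $r_{v-1}<|z-c|<r_{v+1}$, so $|z-x_v|<r_v+r_{v+1}$. Since $v$ is fragile, it must be plain. If $z$ were on the same side of $c$ as $x_v$, it would lie strictly between $x_{v-1}$ and $x_{v+1}$. Then $|z-x_v|<|y_{v+\sigma}-y_v|$, and (7) would hold.

(a) Suppose that there is no such fragile node, and consider the central eleven nodes.

*Case 1: their signs agree.* The central five nodes are plain. With $g_u=|y_{u+1}-y_u|$, condition (7) implies
$$
\begin{aligned}
\sigma=+1:&\quad g_v\ge g_{v-1}\ \text{ and }\ g_v>g_{v+1}+g_{v+2},\\
\sigma=-1:&\quad g_{v-1}\ge g_v\ \text{ and }\ g_{v-1}>g_{v-2}+g_{v-3}.
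\end{aligned}
$$
Adjacent nodes cannot use the same $\sigma$. Among the five there is therefore a node $v$ using $+1$ with $v+3$ using $-1$. This gives both $g_v>g_{v+2}$ and $g_{v+2}>g_v$, a contradiction.

*Case 2: two adjacent nodes $u,u+1$ have opposite signs.* The triangle inequality gives
$$
y_wy_v<0\ \text{ and }\ r_{w-1}<r_w\quad\Longrightarrow\quad|y_{w-1}-y_v|<|y_w-y_v|. \tag{8}
$$
This rules out $\sigma=-1$ at $u+1$ and at $u+2$. The first inequality of (7) rules it out at $u$. So all three nodes satisfy (7) with $\sigma=+1$.

By symmetry assume $y_u<0<y_{u+1}$, and put $\rho=y_{u+1}-y_u$. Then
$$
|y_{u+3}-y_{u+2}|\ge|y_{u+2}-y_{u+1}|\ge\rho,\qquad\rho<|y_{u+2}-y_u|<|y_{u+3}-y_u|<2\rho.
$$
If $y_{u+2}>0$, then $y_{u+2}\ge y_u+2\rho$, which is impossible. Hence $y_{u+2}<y_u-\rho$. If $y_{u+3}<0$, then $y_{u+3}<y_u-2\rho$. If $y_{u+3}>0$, then (7) at $u+1$ gives $y_{u+3}-y_{u+1}>y_{u+1}-y_{u+2}>2\rho$. Both are impossible. ∎

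### B. Exceptional Events

Under (S), nodes within $10\ell$ of $I$ are touched only by iterations $1,\dots,m$, so at most $2m$ of them change value. Thus $I$ can end up $c$-open only if $r$ is strictly increasing on $I\setminus Z$ for some set $Z$ of at most $2m$ nodes. We may assume that such a set exists. Fix one by a rule that depends only on the ordering of the $r_u$.

Let $\mathcal F$ be the set of fragile nodes whose windows lie in $I\setminus Z$, and let $\mathcal F_0$ consist of the plain ones. Lemma 3(a) gives
$$|\mathcal F|\ge\lfloor\ell/21\rfloor-2m\ge\ell/22.$$

For $v\in\mathcal F_0$ and real $P$, let $K(v,P)$ be the closed interval with endpoints
$$
\frac{x_v+P}{4}+\frac{x_{v-1}}2\qquad\text{and}\qquad\frac{x_v+P}{4}+\frac{x_{v+1}}2.
$$
Its length depends only on $v$, and we call it the *width* of $v$. In a reflection at $v$ whose target had value $P$, we have $z=(x_v+P)/2$, and $2c-z$ lies between $x_{v-1}$ and $x_{v+1}$. Hence $c\in K(v,P)$.

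On the nodes of $I\setminus Z$ with a given sign of $y$, the values $x_u$ are strictly monotone. So $K(v,P)$ and $K(v',P)$ are disjoint when $v,v'\in\mathcal F_0$ have the same sign and $|v-v'|\ge2$. Consequently:

**(K)** For fixed $P$, each real number lies in $K(v,P)$ for at most four nodes $v\in\mathcal F_0$.

Call iteration $j$ *crowded* if $s_j$ is within distance 3 of a node touched by one of $1,\dots,j-1$. Otherwise call it *fresh*.

Let $P_j$ be the value of the target just before iteration $j$. Call $j$ *lucky* if $s_j\in\mathcal F_0$ and there exist

- an index $j'<j$ with $s_{j'}\in\mathcal F_0$, and
- a node touched by one of $1,\dots,j-1$, with value $P$ just before $j$,

such that $K(s_j,P)$ meets $K(s_{j'},P_{j'})$ and is at least as long.

We declare the following events exceptional.

- **(E1)** At least $M$ iterations are crowded.
- **(E2)** At least $M$ iterations are lucky.
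- **(E3)** Some $M$ sources, taken in time order, advance strictly along a simple path in $J$.
- **(E4)** Some $M$ sources in $\mathcal F_0$, taken in time order, have strictly decreasing widths.
- **(E5)** Fewer than $\beta m$ sources lie in $\mathcal F$.

Given the past, an iteration is crowded with probability at most $Cm/\ell$. For it to be lucky, $K(s_j,P)$ must contain an endpoint of $K(s_{j'},P_{j'})$. By (K), this has conditional probability at most $16m^2/\ell$. Hence (E1) and (E2) each have probability at most $(Cm^3/\ell)^M\le e^{-M}$.

A sequence of $m$ independent, identically distributed real variables has a strictly increasing subsequence of length $M$ with probability at most
$$\binom mM\frac1{M!}\le(e^2m/M^2)^M\le e^{-M}.$$
There are at most $2|J|^2$ directed simple paths in $J$, so this bounds (E3) and (E4). A Chernoff bound gives probability at most $e^{-\beta m/4}$ for (E5). Together the five events have probability at most $C\ell^2e^{-M}$.

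### C. An Open Chain Needs Many Repairs

Assume now that (S) holds, that $I$ is $c$-open after iteration $m$, and that none of (E1)–(E5) occurs.

Say that $u\in I$ is *anchored* to $v\in I$ if $|u-v|\le3$, or if $v\in\mathcal F_0$ and $c\in K(v,x_u)$. By (K), each $u$ is anchored to at most eleven nodes.

**Lemma 4.** *There are at least $\beta m/22$ fresh iterations $j$ with $s_j\in I$, and distinct nodes $u(j)\in I$, with the following properties. The node $u(j)$ is anchored to $s_j$, lies within distance 3 of a node touched by $j$, and is touched after $j$.*

*Proof.* At least $\beta m-M$ fresh iterations have their source in $\mathcal F$. These sources are more than 3 apart. Call such an iteration $j$ *quiet* if no later iteration touches $W(s_j)$.

If $j$ is not quiet, take for $u(j)$ a node of $W(s_j)$ that is touched later. If $j$ is quiet, it is a reflection by Lemma 3(b). Its source then keeps its reflected value, and the two neighbors of the source keep their values from $x$. We divide the quiet iterations into four classes.

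*1) The target is outside $I$ and the route goes left.* Such a route cannot pass the source $v$ of an earlier quiet iteration. The current values at $v+1,v,v-1$ alternate between the two sides of $c$ and get closer to $c$, so the argument of (8) would stop the request. The sources in this class therefore move left with time. Since (E3) fails, there are fewer than $M$ of them.

*2) The target is outside $I$ and the route goes right.* Let $v^*$ be the leftmost source in this class, and put $\rho=r_{v^*+1}$. Because its update is a reflection, its target differs from it by less than $4\rho$. Its route visits every node of $I$ to its right. Hence every other source $v$ in this class satisfies
$$\rho<r_{v-1}<r_{v+1}<5\rho.$$

Suppose that the route from a source $w\ne v^*$ in this class passes an earlier source $v$ in this class. One of its two steps through $v-1,v,v+1$ goes from the side of $c$ opposite to $x_w$ to the side containing $x_w$. That step increases the distance from $x_w$, so it must increase the distance from $c$ by more than $2r_w>2\rho$. Thus $r_{v+1}-r_{v-1}>2\rho$.

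The intervals $(r_{v-1},r_{v+1})$ are disjoint, so at most one source $v$ has this property. After removing it and $v^*$, the remaining sources move right with time. This class therefore has at most $M+2$ members.

*3) The target is in $I$ and was touched earlier.* All the intervals $K(s_j,P_j)$ in this class contain $c$. The members that are not lucky therefore have strictly decreasing widths. Since (E2) and (E4) fail, there are at most $2M$ members.

*4) The target $u$ is in $I$ and was not touched earlier.* Here $P_j=x_u$, so $u$ is anchored to $s_j$. After iteration $j$, the nodes $u$ and $s_j$ have equal values. Since $I$ ends up open and $s_j$ is not touched again, $u$ is touched later. Take $u(j)=u$.

We have defined $u(j)$ for at least $\beta m-5M-2\ge\beta m/2$ iterations. Each node is chosen at most eleven times, which proves the lemma. ∎

### D. Many Repairs Are Improbable

We keep the assumptions of Section IV-C. The key observation is that, on an open path, the value of a node nearly determines its position. For a directed path $\pi$ and a real $c'$, define from the fixed state $x$ the rank function
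$$
R_{\pi,c'}(z)=1+\#\{w\in\pi:\ |x_w-c'|<|z-c'|\}.
$$
Since at most $2m$ nodes within $10\ell$ of $I$ change value, we have the following.

**(R)** Suppose that $\pi$ lies within $10\ell$ of $I$ and is $c'$-open at some moment during the chosen iterations. Then each node of $\pi$, with value $z$ at that moment, has position within $2m$ of $R_{\pi,c'}(z)$.

*Sources outside $I$.* Let $\mathcal O$ be the set of fresh iterations with source outside $I$ and target in $I$. For $i\in\mathcal O$, let $\pi_i$ be the part of its route before it enters $I$. This path lies in the forest $J\setminus I$, so it is determined by $s_i$ and the end at which the route enters $I$.

Let $Q$ consist of those $q\in\mathcal O$ for which no later $q'\in\mathcal O$ enters at the same end and has $s_q\in\pi_{q'}$. For each end, the possible approach paths are covered by at most $B$ maximal ones. Along each of these, the sources of the members of $Q$ using that end advance toward $I$ with time. Since (E3) fails, $|Q|\le2BM$. By transitivity, every $i\in\mathcal O\setminus Q$ has $s_i\in\pi_q$ for some later $q\in Q$.

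*Selecting repairs.* For each $j$ from Lemma 4, let $i(j)>j$ be the last iteration that touches $u(j)$. Discard $j$ if $i(j)$ is crowded. This removes at most $2M$ indices. For the others, $u(j)$ is the target of $i(j)$, since an iteration after $j$ with source $u(j)$ would be crowded. The iterations $i(j)$ are therefore distinct and, being fresh, have distinct sources.

Discard $j$ also in any of the following cases:

- $i(j)\in Q$;
- $s_{i(j)}$ is touched by a crowded iteration;
- $s_{i(j)}$ is the target of more than $H$ iterations.

This removes at most $2BM+2M+m/H$ further indices. At least $\beta m/30$ remain.

*The coincidence forced by a repair.* Fix a remaining $j$, and write $i=i(j)$ and $u=u(j)$. Let $z$ be the common value produced by iteration $i$. It is the final value of $u$, so (R) gives
$$|u-R_{I,c}(z)|\le2m. \tag{9}$$

We next locate $s_i$ from the same number $z$. If $s_i\in I$, take $(\pi,c')=(I,c)$ and consider the final state. Otherwise choose a later $q\in Q$ with $s_i\in\pi_q$, take $(\pi,c')=(\pi_q,x_{s_q})$, and consider the state just before $q$. In both cases $\pi$ is $c'$-open in the state considered.

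Between iteration $i$ and that moment, $s_i$ is touched only as the target of fresh iterations $a_1<\dots<a_d$, where $d\le H$. Their sources lie within $10\ell$ of $I$ and still hold their values from $x$ when they wake. The value of $s_i$ at that moment is therefore
$$
A(z)=2^{-d}z+\sum_{e=1}^d2^{-(d-e+1)}x_{s_{a_e}}.
$$
Writing $\operatorname{pos}_\pi$ for position along $\pi$, (R) gives
$$|\operatorname{pos}_\pi(s_i)-R_{\pi,c'}(A(z))|\le2m. \tag{10}$$

Define the *record* of this repair to be the indices $j,i,a_1,\dots,a_d$ together with a label. The label is either "$I$" or the index $q$ and its end of entry. There are at most $Cm^{H+3}$ possible records.

For any record, the sources indexed by $a_1,\dots,a_d$ and $q$ determine $A$, $\pi$, and $c'$. Given these, let $\Gamma$ be the set of pairs $(s_j,s_i)\in I\times\pi$ for which (9) and (10) hold for some real $z$ and some $u$ anchored to $s_j$. If the label defines no path, let $\Gamma$ be empty.

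The two rank functions in (9) and (10) are step functions of $z$ with at most $4|J|$ breakpoints in total. Together they take at most $8|J|+1$ pairs of values. Hence
$$
|\Gamma|\le11(4m+1)^2(8|J|+1)\le Cm^2\ell. \tag{11}
$$

*Combining the coincidences.* Among the records of our repairs, an index occurs at most once as a $j$ and at most once as an $i$. It also occurs at most once as an $a_e$, because the nodes $s_i$ are distinct and an iteration has one target. Ignoring labels, each record thus shares an index with at most $2(H+2)$ others. We can select
$$N=\Big\lceil\frac{\beta m}{30(2H+5)}\Big\rceil$$
records that share no such index. A label index $q$ lies in $Q$, so it is neither an $i$ nor a $j$. The following event has therefore occurred.

- **(E6)** There is a list of $N$ records in which every index used as an $i$ or a $j$ occurs exactly once, and every record satisfies $(s_j,s_i)\in\Gamma$.

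This event is defined in terms of $x$, $c$, and the sources alone. We now bound its probability without the assumptions of Section IV-C.

Fix a list, and condition on all sources except the $2N$ indexed by its $i$'s and $j$'s. All the sets $\Gamma$ are then fixed, and the $N$ pairs are independent and uniform on $J^2$. By (11) and a union bound over lists,
$$
\Pr(\mathrm{E6})\le\Big(Cm^{H+3}\cdot\frac{m^2\ell}{|J|^2}\Big)^N\le(C\ell^{-1/2})^N\le e^{-M}.
$$

In summary, if (S) holds and $I$ ends up $c$-open, then one of (E1)–(E6) occurs. For fixed $c$, these events have total probability at most $C\ell^2e^{-M}$.

### E. All Reference Values at Once

The exceptional events depend on $c$ only through $Z$, $\mathcal F$, $\mathcal F_0$, the anchoring relation, and the sets $\Gamma$. The first four, including the existence of $Z$, are determined by the signs of polynomially many affine functions of $c$. Each such function involves a bounded number of entries of $x$.

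A set $\Gamma$ depends on $c$ only through the anchoring relation and the ordering, with ties, of the breakpoints in (9) and (10). These breakpoints have the forms
$$
x_w,\qquad2c-x_w,\qquad A^{-1}(x_w),\qquad A^{-1}(2c'-x_w),
$$
where $c'$ is $c$ or an entry of $x$. Each is affine in $c$ and is specified by at most $H+2$ nodes of $J$.

Once $x$ is given, all these comparisons, over all possible sources, involve a fixed list of at most $\ell^C$ affine functions of $c$. The roots of the nonconstant ones divide the real line into at most $2\ell^C+1$ points and open intervals. On each part the exceptional events are the same. A union bound over the parts gives
$$
\Pr\big(\text{(O) and (S)}\big)\le(2\ell^C+1)\,C\ell^2e^{-M}\le e^{-\sqrt m}
$$
for large $\ell$. This proves Theorem 3. ∎

## V. Conclusion

On rings, lines, and bounded-degree networks with sufficiently long relay chains, no hop budget lets multi-hop GGE beat randomized gossip by more than a constant factor in worst-case averaging time at fixed accuracy. The algorithm's own updates keep its routes short. On the ring, searching the whole $h$-hop neighborhood avoids this limit, so the loss comes from stopping as soon as no neighbor offers an improvement.

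Our constants and exponents are far from optimized, and the results are consistent with the gains observed in [1] on small networks. Two questions remain open. Our lower bounds do not include the factor $\log\epsilon^{-1}$ in (3). The proof also does not cover the ordinary grid or random geometric graphs, where a request may go around an obstruction.
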